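# How Well Can Stochastic Multicut on Trees Be Approximated?

Claude

*Autonomous unpublished manuscript*

### Abstract

In stochastic multicut on trees, edges are bought over $k$ stages at prices that may depend on the scenario, and the pairs to be separated are known only in the last stage. Shmoys and Swamy obtained approximation ratios of $4+\epsilon$ for two stages and $2k+\epsilon$ for $k$ stages. We show how far these ratios can be lowered. For two stages, the integrality gap of the natural relaxation lies between $3.25$ and $2+\sqrt2<3.415$. For $k$ stages it is $k+\Theta(\log k)$ as $k$ grows. The upper bounds come from randomized rounding algorithms, which for fixed $k$ also work in the black-box model. Assuming the Unique Games Conjecture, it is NP-hard to approximate the optimum within any factor below $2e/(e-1)>3.16$ for two stages with explicitly listed scenarios. The same holds for any factor below $k+1$ for fixed $k\ge3$, when the scenarios are given by a sampler. All the lower bounds use scenario-dependent prices.

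## 1 Introduction

A covering problem can become harder when part of the solution must be bought before the requirements are known. Shmoys and Swamy [16] bounded this effect: an LP-based guarantee of $\rho$ for a deterministic covering problem gives $2\rho+\epsilon$ for its 2-stage version. With $k$ stages the guarantee is $k\rho+\epsilon$ [18]. Their applications include set cover, vertex cover, and multicut on trees. For the first two, the extra factor was later removed altogether [4]. We study the third, and find that a loss is unavoidable.

An instance of *$k$-stage multicut on trees* consists of a tree and a random process with finitely many outcomes, or *scenarios*. New information arrives at the start of each stage $i\ge2$. The information available in stage $i$ determines a price $w^i_e$ for each edge $e$. The information available in stage $k$ also determines a set of paths, called *demands*. A *policy* buys edges in each stage using only the information available so far, and in the end every demand must contain a bought edge. We write $OPT$ for the least expected cost of a policy. For $k=2$ this is the problem of [16, Theorem 6.3].

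The process may be listed explicitly or given by a black box that draws conditional samples. In the black-box model, running times may depend polynomially on $\lambda$, the largest factor by which a price rises between consecutive stages.

**Our Results** Let $\gamma_k$ be the worst-case integrality gap of the natural relaxation. The table shows our bounds, with additive $\epsilon$ terms omitted.

| | Previous ratio | New ratio, and upper bound on $\gamma_k$ | Lower bound on $\gamma_k$ | Hardness |
|---|---|---|---|---|
| $k=2$ | $4$ | $2+\sqrt2<3.415$ | $\frac{16}{7-3\ln2}>3.25$ | $\frac{2e}{e-1}>3.16$ |
| fixed $k\ge3$ | $2k$ | $k+O(\log k)$ | $k+\frac13\ln k-O(1)$ | $k+1$ |

Only the last column assumes the Unique Games Conjecture (UGC) [9]. A proof of the conjecture has been announced [15], but we keep it as an explicit hypothesis. For $k\ge3$, the hard instances have exponentially many scenarios and come with an efficient sampler.

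Thus, as $k$ grows, the ratio $2k$ can be halved, and under the UGC no further constant factor can be gained. For two stages our bounds do not meet: the algorithm is within 5% of the gap bound and 8% of the hardness bound.

**Related Work** Garg, Vazirani, and Yannakakis [6] gave a 2-approximation for deterministic multicut on trees and showed that the problem contains vertex cover. The resulting lower bound of 2, for the gap and for hardness under the UGC [10], is the best we know of for the stochastic problem. We also know of no earlier improvement to the ratios of [16, 18] for this problem. Byrka and Srinivasan [4] treat multistage rounding as an online task, as we do. Byrka and Shin [3] prove upper and lower bounds of that kind for edge cover.

Several ingredients have earlier sources.

- Splitting each demand at its highest node is used in [7, 13].
- Our loss of about $k/2$ over the deterministic ratio parallels Lovász's bound for covers of $k$-partite hypergraphs, which is tight [1, 8].
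- The tradeoff that produces $e/(e-1)$ also appears in interval stabbing [12].
- Lemma 4.1 is a random-scale argument in the style of Drucker [5].
- The estimate for graph powers in Lemma 4.2 is an elementary relative of Tóth's theorem [19].
- Lemma 6.3 repackages the tests of Bansal and Khot [2] and Svensson [17].
- Lemma 6.5 uses the union bound familiar from sample average approximation [11].

Section 2 treats rounding with two stages, and Section 3 extends it to many stages. Section 4 develops two tools for lower bounds, which we apply to integrality gaps in Section 5 and to hardness in Section 6. Section 7 lists what remains open.

## 2 An illustrative case: rounding with two stages

The relaxation has a vector $x^i\ge0$ for each stage $i$, which is a function of the information available in that stage:

$$\min\ \mathrm E\Big[\sum_{i,e}w^i_ex^i_e\Big]\quad\text{subject to}\quad\sum_i\sum_{e\in P}x^i_e\ge1\ \text{ for every scenario and each of its demands }P.$$

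Denote its value by $LP$, so that $\gamma_k=\sup OPT/LP$.

Root the tree. A path is *descending* if one endpoint is an ancestor of the other, and *uncut* if none of its edges has been bought. Give edge $e$ the stage-$i$ *length* $\ell^i_e=\min(1,2x^i_e)$. A demand is the union of at most two descending paths, and one of them has total length at least 1. So it suffices to ensure that every uncut descending path has total length less than 1. We describe the algorithms with real arithmetic.

**Theorem 2.1** *Any 2-stage fractional solution can be rounded to a policy whose expected cost is at most $2+\sqrt2$ times as large. The first-stage purchases depend only on $x^1$ and on random bits.*

**Proof :** Let $a=1/\sqrt2$ and $\psi(s)=\min(a,1-s)$. The region

$$\Omega=\{(h,t):0<h\le a,\ 0<t\le a,\ h+t\le1\}$$

has area $\sqrt2-1$. We assign each node a state in $\Omega$, starting with a uniform state at the root. To pass from a parent to a child across edge $e$, split $\ell^1_e$ and then $\ell^2_e$ into steps of size $\delta\le1-a$, and process the steps as follows.

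- *First-stage step.* If $h>\delta$, subtract $\delta$ from $h$. Otherwise buy $e$ in stage 1, draw a fresh uniform $t'\in(0,a]$, and move to $(\psi(t')+h-\delta,\ t')$.
- *Second-stage step.* If $t>\delta$, subtract $\delta$ from $t$. Otherwise buy $e$ in stage 2 and move to $(h,\ \psi(h)+t-\delta)$.

The evolution of $h$ does not involve $\ell^2$. Hence the first-stage purchases can be made in stage 1, with the random draws saved for stage 2.

Each step preserves the uniform distribution on $\Omega$. In a first-stage step, the states with $h>\delta$ are translated onto the part of $\Omega$ where $h\le\psi(t)-\delta$. The other states form the rectangle $(0,\delta]\times(0,a]$. Redrawing $t$ preserves the uniform distribution on this rectangle, and the move then maps it onto the rest of $\Omega$, preserving area. A second-stage step is symmetric, without the redrawing.

So in every scenario a step causes a purchase with probability $a\delta/(\sqrt2-1)=(1+1/\sqrt2)\delta$. Edge $e$ is therefore bought in stage $i$ with probability at most $(2+\sqrt2)x^i_e$.

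Along an uncut descending path, $h+t$ falls by exactly the total length of the path. It starts at most 1 and stays positive, so that length is less than 1. ∎

## 3 Rounding with many stages

Cutting each stage's lengths at intervals of $1/k$ gives the ratio $2k$. On average, however, a node is only half an interval from the next cut. We run a quarter of the stages, measure how much room they have used, and give the remaining room to the later stages.

**Lemma 3.1** *There are numbers $c_j=j/2+O(\log(j+1))$ and efficient randomized procedures $R_j$ with the following property. Given a rooted tree and $S>0$, procedure $R_j$ receives $\ell^1,\dots,\ell^j$ one at a time and buys $e$ in stage $i$ with probability at most $c_j\ell^i_e/S$. Afterwards, every uncut descending path has total length less than $S$.*

**Proof :** By scaling, take $S=1$. A *shift of period $a$* in stage $i$ works as follows. Draw $\theta$ uniformly from $[0,a)$, and let $d(v)$ be $\theta$ plus the $\ell^i$-distance from the root to $v$. Buy the edges across which $\lfloor d/a\rfloor$ increases.

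The residual $h_i(v)=a-(d(v)\bmod a)$ is uniform on $(0,a]$. A descending path from $u$ to $v$ of $\ell^i$-length $s$ survives the shift with probability $(1-s/a)^+$. If it survives, then $s=h_i(u)-h_i(v)<a$.

For $j\le3$, use shifts of period $1/j$ and set $c_j=j$. For $j\ge4$, set

$$m=\lfloor j/4\rfloor,\qquad c_j=c_{j-m}+m/2+7,\qquad a=1/c_j.$$

Then $j/2\le c_j\le j/2+O(\log j)$ and $ma\le1/2$. Use independent shifts of period $a$ in the first $m$ stages, which meets the probability bound for those stages. Let $H(v)=\sum_{i\le m}h_i(v)\le1/2$. In each remaining component, with highest node $u$, run $R_{j-m}$ with $S=1-H(u)$. A descending path in that component receives length less than $H(u)$ from the first $m$ stages, so the length guarantee holds.

For the later stages, fix a node $v$ and let $u$ be the highest node of its component. Then $H(u)=H(v)+\Delta$, where $\Delta$ is the length of the $u$–$v$ path summed over the first $m$ stages. The event $\Delta>s$ requires survival of the path to $v$ from its lowest ancestor at distance more than $s$. By independence, $\Pr[\Delta>s]\le e^{-s/a}$. Thus $\mathrm E\Delta\le a$ and $\mathrm E\Delta^2\le2a^2$.

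Put $\mu=ma/2\le1/4$ and $X=H(u)-\mu$. Then $0\le \mathrm EX\le a$ and $\mathrm EX^2\le2(ma^2/12+2a^2)\le25a/12$. It follows that

$$\mathrm E\frac{1-\mu}{1-H(u)}=1+\frac{\mathrm EX}{1-\mu}+\mathrm E\frac{X^2}{(1-\mu)(1-H(u))}\le1+\frac43a+\frac83\cdot\frac{25}{12}a\le1+7a.$$

An edge $e$ from $v$ to a child is therefore bought in stage $i>m$ with probability at most

$$\frac{c_{j-m}(1+7a)}{1-\mu}\,\ell^i_e\le\frac{c_{j-m}+7}{1-m/(2c_j)}\,\ell^i_e=c_j\ell^i_e.\qquad∎$$

**Theorem 3.2** *We have $\gamma_2\le2+\sqrt2$ and $\gamma_k\le k+O(\log k)$. For fixed $k$, there are randomized black-box algorithms that achieve these ratios up to an additive $\epsilon$, in time polynomial in the input size, $\lambda$, and $1/\epsilon$.*

**Proof :** The gap bounds follow from Theorem 2.1 and from Lemma 3.1, which gives the ratio $2c_k$. For fixed $k$, the schemes of [16, 18] compute a $(1+\epsilon)$-optimal fractional solution stage by stage, with high probability and within the stated time. Our rounding in stage $i$ reads only $x^1,\dots,x^i$. ∎

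## 4 Lower bounds: overview and two tools

Each lower bound starts from an instance whose demands are all descending. Two tools are used throughout. The first prevents a policy from exploiting the position of a node along a path. The second gains a factor of 2 by pairing descending demands.

We give price $\infty$ to purchases that are not offered. In a fixed instance, a large enough finite price leaves $OPT$ unchanged and does not increase $LP$.

Let $M=b^J$. A *random grid* on $[M]=\{1,\dots,M\}$ is drawn as follows. Choose $i\in[J]$ uniformly, partition $[M]$ into consecutive blocks of length $b^i$, and choose one block $I$ uniformly. Split $I$ into equal consecutive *cells* $I_1,\dots,I_b$. Note that a uniform point of $I$ is uniform on $[M]$. For a function $f$ on $[M]$, write

$$f_*=\min_{a\in[b]}\ \max_{p\in I_a}f(p).$$

**Lemma 4.1** *For every $f:[M]\to[0,\Lambda]$, we have $\mathrm E[\max_If-f_*]\le b\Lambda/J$. In particular, $\mathrm Ef_*\ge\frac1M\sum_pf(p)-b\Lambda/J$.*

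**Proof :** Let $A_i$ be the average of $\max f$ over the blocks of length $b^i$. We have $\max_If-f_*\le\sum_a(\max_If-\max_{I_a}f)$. Given $i$, the right side has expectation $b(A_i-A_{i-1})$. The average over $i$ telescopes. The second statement follows because $\mathrm E\max_If\ge A_0$. ∎

Section 6 needs the second tool for a slightly more general problem. In an *instance with items*, each node may carry items that are for sale in stage 1. Edges and items are both called *objects*. A demand is a nonempty path together with some items, and it is met when any one of its objects is bought. The instance is *descending* if every demand has a descending path and all its items sit at the lower end.

Let $\mathcal I$ be a descending instance and let $G$ be a graph with vertex set $\Gamma$. We define an instance $\mathcal I\otimes G$ driven by the same random process. The depth of an edge is that of its lower endpoint, and the depth of an item is one more than that of its node.

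- Every node or object of depth $d$ has one copy for each $(g_1,\dots,g_d)\in\Gamma^d$. Such a copy of an object has *label* $g_d$. It is attached to copy $(g_1,\dots,g_{d-1})$ of the object's upper endpoint or node, and its price is the original price divided by $|\Gamma|^d$.
- A *lift* of a demand is determined by a copy of its top node and a label for each of its objects.
- Take two lifts of a demand that have the same top node and whose labels are adjacent in $G$ at every object. Their union is a demand of $\mathcal I\otimes G$. The two first edges differ, so the edges of the union form a path.

Let $\alpha(G)$ be the largest fraction of the vertices of $G$ that form an independent set.

**Lemma 4.2** *Suppose that each scenario of $\mathcal I$ has at most $D$ demands, each with at most $m$ objects, and that last-stage purchases of total price at most $Q$ can meet all of them. Then $LP(\mathcal I\otimes G)\le LP(\mathcal I)/2$, and*

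$$OPT(\mathcal I)-DmQ\,\alpha(G)\ \le\ OPT(\mathcal I\otimes G)\ \le\ (1-\alpha(G))\,OPT(\mathcal I).$$

**Proof :** For the relaxation, give each copy half the value of its original. For the upper bound on $OPT$, follow an optimal policy for $\mathcal I$, and buy the copies whose labels lie in a fixed minimum vertex cover of $G$.

For the lower bound, let $G\times H$ be the product in which two pairs are adjacent when both coordinates are adjacent. We claim that $\alpha(G\times H)\le\alpha(G)+\alpha(H)$. Given an independent set $Y$, call $(g,h)\in Y$ *lonely* if no neighbor $g'$ of $g$ has $(g',h)\in Y$. For fixed $h$, the lonely pairs give an independent set of $G$. For fixed $g$, the other pairs give an independent set of $H$. Indeed, if $(g,h)$ has a witness $(g',h)\in Y$ and $h'$ is adjacent to $h$, then $(g,h')\notin Y$. This proves the claim, and hence $\alpha(G^r)\le r\alpha(G)$ for all $r$.

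Now take a policy for $\mathcal I\otimes G$. Give the objects of $\mathcal I$ independent uniform labels. The labels along root paths select one uniformly distributed copy of each object. Buy an object of $\mathcal I$ whenever the policy buys its selected copy. The expected cost is unchanged.

Fix a scenario, a demand with $r\le m$ objects, and a copy of its top node. The lifts that contain no bought object form an independent set in $G^r$. So the demand is left unmet with probability at most $m\alpha(G)$. If any demand is unmet, pay $Q$ in the last stage. ∎

Taking $G$ to be a large complete graph gives the following.

**Corollary 4.3** *For every descending $k$-stage instance without items and with $LP>0$, we have $\gamma_k\ge2\,OPT/LP$.*

## 5 The integrality gap

We define rooted trees $T_j$, each with a set of *exits* and a distribution $\pi_j$ on its exits. The tree $T_0$ is a single node, which is an exit. The tree $T_j$ has a root and $M$ *layers* of copies of $T_{j-1}$.

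- An edge joins the root of $T_j$ to the root of the single copy in layer 1.
- For $p<M$, an edge joins each exit of each copy in layer $p$ to the root of a new copy in layer $p+1$.

These connecting edges are the *$j$-edges*. The exits of $T_j$ are the exits of all the copies. For example, $T_1$ is a path with $M$ edges.

A *random descent* $y_1,\dots,y_M$ chooses an exit $y_1$ of the first copy according to $\pi_{j-1}$, then an exit $y_2$ of the copy attached to $y_1$ in the same way, and so on. Let $\pi_j$ be the law of $y_p$ for uniform $p$. Let $q(e)$ be the probability that the descent uses the $j$-edge $e$.

In both constructions below, certain edges become *marked*. An edge is for sale only in the stage in which it is marked. The demands are all descending paths that contain $n$ marked edges. Giving every marked edge the value $1/n$ is thus a feasible fractional solution. We may restrict attention to deterministic policies.

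### 5.1 Two stages

**Theorem 5.1** $\gamma_2\ge16/(7-3\ln2)>3.25$.

**Proof :** Let $\kappa=3/8$, and define the nonincreasing function

$$\tau(z)=\begin{cases}1/2,&0\le z\le1/4,\\ 1-\kappa/(1-z),&1/4\le z\le5/8,\\ 0,&z\ge5/8.\end{cases}$$

It satisfies

$$\kappa+(1-z)\tau(z)+\int_{2z}^\infty\tau\ \ge\ 1-z\qquad(0\le z\le1).\tag1$$

For $z\ge1/4$, the first two terms suffice. For $z<1/4$, they sum to $7/8-z/2$, and the integral is at least $(1/2-2z)\tau(1/2)=1/8-z/2$.

Use the tree $T_2$ with $b=n$. In stage 1, mark every 2-edge $e$, at price $(\kappa n+1)q(e)/M$. In stage 2, make three independent draws:

- an *active* copy of $T_1$, namely the one that a random descent visits in a uniform layer $p$;
- a random grid on its $M$ exits;
- an integer $s\ge0$ with $\Pr[s\ge i]=\tau(i/n)$ for $i\ge1$.

Mark the $s$ edges of the active copy that enter the first nodes of $I_1,\dots,I_s$, each at price 1. Then

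$$LP\le\kappa+\frac1n+\int_0^\infty\tau=\frac{7-3\ln2}8+\frac1n.$$

Fix the first-stage purchases of an optimal policy. Since $s=0$ is possible, every descending path that they leave uncut has fewer than $n$ 2-edges. For an exit $y$, let $H(y)$ be the largest number of 2-edges on such a path that begins with the 2-edge leaving $y$. Set $H(y)=0$ if there is no such path.

For the analysis, choose a uniform exit in the block $I$ of the active copy, and continue a random descent from it. Together with the path above, this gives a random descent that is independent of $p$ and $s$. Its bought 2-edges divide the layers into *runs*. Suppose the run containing $p$ has $L\le n$ layers, of which $d$ lie above $p$ and $h$ lie below. Put $g=n-d-h=n-L+1$.

Since $H$ is integral, Lemma 4.1 shows that $H_*=\max_IH\ge h$, except with probability $n^2/J$. In that case every cell contains an exit with $H\ge h$, and there are two consequences.

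- If $s\ge g$, one of the first $g$ edges marked in stage 2 must be bought. With the $d$ marked edges above and $h$ marked edges below, they form a demand.
- If $s\ge g+(n-h)=2g+d$, one of the next $n-h$ must also be bought.

Let $z=g/n$. Charge each run $\kappa n+1$, and add the expected second-stage bounds for its $L$ layers. Since $2z+L/n\ge1$, inequality (1) gives

$$\kappa n+1+L\tau(z)+\sum_{d=0}^{L-1}\tau\Big(\frac{2g+d}n\Big)\ \ge\ 1+n\Big(\kappa+(1-z)\tau(z)+\int_{2z}^\infty\tau\Big)\ \ge\ 1+n(1-z)=L.$$

The number of runs exceeds the number of bought 2-edges on the descent by at most one. Summing over runs and dividing by $M$, we obtain $OPT\ge1-(\kappa n+1)/M-2n^2/J$. Let $J\to\infty$, then $n\to\infty$, and apply Corollary 4.3. ∎

### 5.2 Many stages

Define a nondecreasing sequence by

$$v_0=0,\qquad v_j=\inf_{0<z<1}\frac{1+v_{j-1}\ln\frac1{1-z}}z.$$

Fix an integer $c\ge kv_k$, and let $n=kc$. For $0\le m\le n$ and $j\le k$, put $g_j(m)=v_j/(n+c-m)$. This function is nondecreasing in $m$ and is at most $1/k$.

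*Game $j$* is played on $T_j$ over $j$ stages. Its first stage reveals a random grid on the layers. Every $j$-edge $e$ that enters the first layer of a cell is marked, at price $(1+1/k)q(e)/b$. If $j>1$, then after the purchases one copy of $T_{j-1}$ becomes *active*: the copy that a random descent visits in a uniform layer $p\in I$. Game $j-1$ is then played on that copy alone.

**Lemma 5.2** *Before game $j$ begins, assign each exit $y$ of $T_j$ a number $H(y)\in\{0,\dots,n-1\}$. Suppose a policy guarantees that every uncut descending path ending at an exit $y$ has at most $n-1-H(y)$ marked edges. Then its expected cost is at least*

$$\mathrm E_{y\sim\pi_j}\,g_j(H(y))-j\,(2/b+b/J).$$

**Proof :** We use induction on $j$. The case $j=0$ is trivial, as $g_0=0$.

After the first stage, consider the uncut descending paths from an exit $y$ to an exit $y'$ that either are empty or begin with the $j$-edge leaving $y$. Let $H'(y)$ be the maximum, over these paths, of $H(y')$ plus the number of marked $j$-edges on the path.

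If the copy containing $y$ becomes active, no edge of such a path is offered later. Hence $H'(y)\le n-1$, and the policy satisfies the hypothesis on the active copy with $H'$ in place of $H$. Every copy in a layer of $I$ may become active, so $H'\le n-1$ throughout these layers. (For $j=1$ there is no later stage, and the bound is immediate.)

By induction, up to the error $(j-1)(2/b+b/J)$, the expected cost is at least the expectation of

$$\frac{1+1/k}{b}\,B+\frac1{|I|}\sum_{p\in I}g_{j-1}(H'(y_p)).\tag2$$

Here $y_1,\dots,y_M$ is a random descent independent of the grid, and $B$ counts its bought $j$-edges.

Fix the descent and the grid, and let $m=\min_a\max_{p\in I_a}H(y_p)$. The bought edges divide the $b$ cells into at most $B+1$ runs. If the cell containing $p$ is followed by $h\ge1$ further cells of its run, then $H'(y_p)\ge m+h$. In particular, a run of $L$ cells has $m+L\le n$. With $z=L/(n+c-m)$, we get

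$$1+\frac1k+\sum_{h=1}^{L-1}g_{j-1}(m+h)\ \ge\ 1+\sum_{h=1}^{L}g_{j-1}(m+h)\ \ge\ 1+v_{j-1}\ln\frac1{1-z}\ \ge\ zv_j=L\,g_j(m).$$

Summing over runs shows that (2) is at least $g_j(m)-2/b$. For a fixed descent, apply Lemma 4.1 to $f(p)=g_j(H(y_p))$, for which $f_*=g_j(m)$. Averaging over descents completes the proof. ∎

**Theorem 5.3** $\gamma_k\ge k+\frac13\ln k-O(1)$.

**Proof :** Play game $k$. The edges marked in each stage have total price $1+1/k$, so $LP\le(k+1)/n$ for every choice of the first grid. By Lemma 5.2 with $H=0$, some fixed first grid gives $OPT\ge v_k/(n+c)-k(2/b+b/J)$. Let $J\to\infty$ and then $b\to\infty$. With $u_j=\sqrt{2v_j}$, Corollary 4.3 yields

$$\gamma_k\ge\frac{k\,u_k^2}{(k+1)^2}.\tag3$$

We have $u_1=\sqrt2$. For $j\ge2$, write $u=u_{j-1}$ and $z=2s/u$, and use $\ln\frac1{1-z}\ge z+z^2/2+z^3/3$. This gives

$$v_j\ge v_{j-1}+u+\inf_{s>0}\Big(\frac{u(1-s)^2}{2s}+\frac{2s^2}3\Big).$$

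The infimum is nonnegative, so $u_j^2\ge u^2+2u$ and $u_j=\Omega(j)$. The infimum is also at least $\frac23-\frac8{9u}$. This is clear for $s\ge1$, and for $s=1-\delta<1$ the expression is at least $u\delta^2/2+2/3-4\delta/3$. Therefore

$$u_j^2\ge(u+1)^2+\frac13-\frac{16}{9u},\qquad\text{so}\qquad u_j\ge u+1+\frac1{6u}-O(u^{-2}).$$

It follows that $u_j-\frac16\ln u_j$ grows by at least $1-O(j^{-2})$ at step $j$. Hence $u_k\ge k+\frac16\ln k-O(1)$, and (3) gives the theorem. ∎

## 6 Hardness of approximation

Let $\sigma_2=2e/(e-1)$, and let $\sigma_k=k+1$ for $k\ge3$.

**Theorem 6.1** *Assume the UGC. For every fixed $k\ge2$ and $\epsilon>0$, it is NP-hard to approximate $OPT$ for $k$-stage multicut on trees within a factor $\sigma_k-\epsilon$. This holds even when all prices are positive and have polynomially bounded ratios. For $k=2$ the scenarios are listed explicitly. For $k\ge3$ they are given by a polynomial-time conditional sampler.*

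### 6.1 Tests with a hidden shift

A Unique Games instance is a regular bipartite graph on $U\cup V$ with a permutation $\pi_{uv}$ of $[R]$ on each edge. A labeling $l$ satisfies edge $uv$ if $l(u)=\pi_{uv}(l(v))$. The UGC says that for every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish two cases. In the YES case, some labeling satisfies at least a $1-\zeta$ fraction of the edges. In the NO case, no labeling satisfies more than a $\zeta$ fraction.

Let $\mathrm{Inf}^d_i(f)$ be the degree-$d$ influence of coordinate $i$ on $f:\mathbb Z_n^R\to\{0,1\}$. These influences sum to at most $d$. We use the following consequence of the "It Ain't Over Till It's Over" theorem [14].

**Fact 6.2 ([17, Theorem 4.1])** *For all $n$ and $\epsilon,\delta>0$, there are $\tau>0$ and integers $t,d$ with the following property. Let $f_1,\dots,f_t:\mathbb Z_n^R\to\{0,1\}$ have means at least $\delta$, and suppose no coordinate has degree-$d$ influence above $\tau$ on two of them. Choose $y\in\mathbb Z_n^R$ uniformly, and let $S$ consist of $\epsilon R$ independent uniform coordinates. Then, with probability at least $1-\delta$, some $f_i$ equals 1 at a point that agrees with $y$ outside $S$.*

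**Lemma 6.3** *Fix $n\ge2$ and $\eta\in(0,1)$, and let $\zeta$ be small enough. From a Unique Games instance one can construct in polynomial time:*

- *a set $Z$;*
- *probability measures $(\mu_u)_{u\in U}$ on $Z$ whose average is uniform;*
- *an explicit distribution on tests $(u,(B_c)_{c\in\mathbb Z_n})$, where $u$ is uniform and the sets $B_c\subseteq Z$ have constant size.*

*In the YES case, there is a map $\phi:Z\to\mathbb Z_n$ that takes each value equally often and has the following property. With probability at least $1-\eta$, some $\theta$ satisfies $\phi(B_c)=\{\theta+c\}$ for all $c$.*

*In the NO case, for every $Y\subseteq Z$, the probability that $\mu_u(Y)\ge\eta$ and $Y$ misses some $B_c$ is at most $\eta$.*

**Proof :** Apply Fact 6.2 with $\epsilon=\eta/2$ and $\delta=\eta/(3n)$. Choose $r$ so that $r$ independent trials with success probability $\eta/2$ give fewer than $t$ successes with probability at most $\eta/3$.

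Let $Z=V\times\mathbb Z_n^R$. The measure $\mu_u$ chooses a uniform neighbor of $u$ and a uniform vector. A test draws $u$, independent neighbors $v_1,\dots,v_r$ of $u$, and $y,S$ as in Fact 6.2. It sets

$$B_c=\{(v_i,z):\ i\le r,\ z_l=y_{\pi_{uv_i}(l)}+c\ \text{ whenever }\pi_{uv_i}(l)\notin S\}.$$

In the YES case, take a good labeling $l$ and set $\phi(v,z)=z_{l(v)}$. Except with probability $\eta/2+r\zeta\le\eta$, we have $l(u)\notin S$ and all $r$ edges are satisfied. Then $\theta=y_{l(u)}$ works.

In the NO case, let $f_v(z)$ indicate whether $(v,z)\in Y$. Let $L_v$ list the at most $d/\tau$ coordinates with degree-$d$ influence above $\tau$ on $f_v$. Say that $i\ne i'$ *clash* if $\pi_{uv_i}(L_{v_i})$ meets $\pi_{uv_{i'}}(L_{v_{i'}})$.

Label each $v$ by a random member of its list. Independently, label each $u$ by the image of a random member of a random neighbor's list. Use arbitrary labels when a list is empty. In expectation this satisfies at least a $(\tau/d)^2\Pr[1,2\text{ clash}]$ fraction of the edges. So some clash occurs with probability at most $r^2(d/\tau)^2\zeta\le\eta/3$.

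If $\mu_u(Y)\ge\eta$, then at least an $\eta/2$ fraction of the neighbors of $u$ have $\mathrm Ef_v\ge\eta/2$. Except with probability $\eta/3$, the test draws at least $t$ of them. When it does and there is no clash, Fact 6.2 shows that $Y$ misses any given $B_c$ with probability at most $\eta/(3n)$. A union bound finishes the proof. ∎

### 6.2 An instance with items on a path

Define a constant $\beta$ and a nonincreasing function $W$ on $[0,1]$, with $W(1)=0$, as follows.

- For $k=2$, let $\beta=1/e$ and $W(y)=(1-\beta/(1-y))^+$.
- For $k\ge3$, let $\beta=4/(k+1)^2$ and $W(y)=(\sqrt\beta-y)^+$.

Integration gives $(k-1)\int_0^1W+\beta=2/\sigma_k$. Also, whenever $y_1,\dots,y_{k-1}\ge0$ have sum $s<1$,

$$\sum_jW(y_j)+\frac\beta{1-s}\ge1.\tag4$$

This is immediate for $k=2$. For $k\ge3$, the left side is at least $(k-1)\sqrt\beta-1+(1-s)+\beta/(1-s)\ge(k+1)\sqrt\beta-1=1$.

Let $n\ge1/\beta$, and let $b$ be a multiple of $n$. Put $\nu_0=1$ and $\nu_t=W(\frac{t-1}n)-W(\frac tn)$ for $1\le t\le n$. The *types* are the $t$ with $\nu_t>0$.

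We define a descending 2-stage instance $\mathcal I$ with items on the path $0,1,\dots,M$, rooted at 0. Each node $p\ge1$ carries an item $(j,t,z)$ for every *class* $j\in[k-1]$, type $t$, and $z\in Z$. Its price is $\nu_t/(M|Z|)$.

A scenario is a test from Lemma 6.3 together with an independent random grid. Let $e_a$ be the edge entering the first node of $I_a$. Only $e_1,\dots,e_b$ are for sale, in the last stage, each at price $\beta n/b$. There is one demand for each choice of

$$1\le s\le a\le b,\qquad p\in I_a,\qquad \text{types }t_1,\dots,t_{k-1}\text{ with }s+\sum_jt_j\ge n,\qquad z_j\in B_{a+t_1+\dots+t_{j-1}}.$$

Its path begins with $e_{a-s+1}$ and ends at $p$. Its items are the $k-1$ items $(j,t_j,z_j)$ at $p$.

**Lemma 6.4** *For every $\delta>0$, the constants can be chosen so that $OPT(\mathcal I)\le2/\sigma_k+\delta$ in the YES case and $OPT(\mathcal I)\ge1-\delta$ in the NO case.*

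**Proof :** In the YES case, buy item $(j,t,z)$ when $0\in\{\phi(z)+1,\dots,\phi(z)+t\}$ modulo $n$. This costs

$$(k-1)\sum_t\frac{t\nu_t}n=\frac{k-1}n\sum_{i=0}^{n-1}W(i/n)\le(k-1)\Big(\int_0^1W+\frac1n\Big).$$

If the test has a shift $\theta$, buy the edges $e_a$ with $\theta+a\equiv0$, at cost $\beta$. The objects of a demand then account for the consecutive residues from $\theta+a-s+1$ to $\theta+a+\sum_jt_j$. There are at least $n$ of these, so some object is bought. If the test has no shift, buy all $b$ edges. The total is at most $2/\sigma_k+k/n+\eta\beta n$.

In the NO case, fix the bought items. Let $Y_{p,j,t}$ be the set of $z$ for which item $(j,t,z)$ at $p$ is not bought. Given $u$, call $(p,j,t)$ *open* if $\mu_u(Y_{p,j,t})\ge\eta$. Let $C(p)$ be the sum of $\nu_t$ over the pairs $(j,t)$ that are not open at $p$. Since the $\mu_u$ average to the uniform measure, the first stage costs at least $(1-\eta)\mathrm E_{u,p}C(p)$.

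If some class has no open type at $p$, set $f(p)=0$. In this case $C(p)\ge\nu_0=1$. Otherwise let $t_j(p)$ be the largest open type of class $j$, and set

$$f(p)=\frac{\beta n}{\max\big(1,\ n-\sum_jt_j(p)\big)}.$$

In this case $C(p)\ge\sum_jW(t_j(p)/n)$. By (4) and $\beta n\ge1$, we always have $C(p)+f(p)\ge1$.

Except with probability $Mk(n+1)\eta$, the set $Y_{p,j,t}$ of every open triple meets every $B_c$. Suppose this happens and $f_*>0$, so that $f_*=\beta n/s$ for an integer $s$. Each cell then contains a node $p$ with $s+\sum_jt_j(p)\ge n$. So for every $a\ge s$ there is a demand with no bought item whose only edges for sale are $e_{a-s+1},\dots,e_a$. The last stage therefore costs at least $\lfloor b/s\rfloor\beta n/b\ge f_*-\beta n/b$. This bound is trivial when $f_*=0$.

Applying Lemma 4.1 for each $u$, we obtain

$$OPT(\mathcal I)\ge1-\eta-\beta n\big(1/b+b/J+Mk(n+1)\eta\big).$$

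Choose $n$, $b$, $J$, and $1/\eta$ large enough, in that order. ∎

### 6.3 Replacing items by edges

For $k=2$, an item is simply a pendant edge. For larger $k$, one item must meet demands involving many combinations of other items, which a single tree edge cannot do. We let the intermediate stages decide at random which item each edge represents.

**Lemma 6.5** *Let $\mathcal J$ be an explicit 2-stage instance with items, in which edges are for sale only in the last stage. Suppose each non-root node has $k-1$ classes of $K$ items, each of price at most 1. Suppose also that the items of each demand are one item of each class at each end of its path. For fixed $k$ and $\delta>0$, one can construct in polynomial time a $k$-stage instance $\mathcal J'$ without items such that*

$$OPT(\mathcal J)-\delta\le OPT(\mathcal J')\le OPT(\mathcal J).$$

*The instance $\mathcal J'$ is explicit for $k=2$ and is given by a sampler for $k\ge3$.*

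**Proof :** Consider a node with classes $V_1,\dots,V_{k-1}$ and item prices $w$. Attach to it a tree whose edge levels are numbered $k-1,\dots,1$ from top to bottom. Each level-$j$ edge has a *name* in $V_j$ and is for sale only in stage $j$.

- Level 1 has $K$ edges below each parent, one for each name $v\in V_1$, at price $w(v)/N^{k-2}$.
- Level $j\ge2$ has $N$ edges below each parent. Their names are independent and uniform, and are revealed in stage $j$. An edge named $v$ has price $Kw(v)/N^{k-j}$.

Each leaf thus spells out one item of each class. Stage $k$ reveals an independent scenario of $\mathcal J$. For each of its demands, we require separation of all pairs of leaves that lie in the trees attached at its two ends and spell out its items. Buying the edges named by the items of a solution to $\mathcal J$ proves the upper bound.

For the lower bound, fix a deterministic policy and one attached tree. For $P\subseteq V_j\times\dots\times V_1$, define

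$$F_j(P)=\min\Big\{\sum_{i\le j}w(V_i\setminus Y_i):\ Y_i\subseteq V_i,\ Y_j\times\dots\times Y_1\subseteq P\Big\}.$$

Let $y$ be a node of the attached tree whose child edges have level $j$. Let $P(y)$ be the set of name sequences on the uncut paths from $y$ down to leaves. Let $C(y)$ be $N^{k-1-j}$ times the amount spent below $y$ in this tree. Both are determined by the end of stage $j$. We claim that

$$\mathrm EC(y)\ge\mathrm EF_j(P(y))-(j-1)K^k/\sqrt N.\tag5$$

For $j=1$ we have $C(y)=F_1(P(y))$. For $j\ge2$, let the children of $y$ be $y_1,\dots,y_N$, and let their edges have names $v_1,\dots,v_N$. Put $X_i(P)=\{v\in V_j:\{v\}\times P(y_i)\not\subseteq P\}$. By definition,

$$F_j(P)\le F_{j-1}(P(y_i))+w(X_i(P)).\tag6$$

If $v_i\in X_i(P(y))$, then the $i$th edge has been bought. Hence

$$C(y)\ge\frac1N\sum_i\Big(C(y_i)+Kw(v_i)\,\mathbf 1[v_i\in X_i(P(y))]\Big).$$

Condition on the first $j-1$ stages. For fixed $P$, the variables $Kw(v_i)\mathbf 1[v_i\in X_i(P)]$ are independent, lie in $[0,K]$, and have means $w(X_i(P))$. There are $2^{K^j}$ choices of $P$. By Hoeffding's lemma, the expected maximum over $P$ of the amount by which their average falls below its mean is at most

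$$K\sqrt{K^j\ln2/(2N)}\le K^k/\sqrt N.$$

Take $P=P(y)$, and use induction and (6). This proves (5).

At the top $y$ of each attached tree, choose sets $Y_j$ attaining $F_{k-1}(P(y))$, and buy in $\mathcal J$ the items outside these sets. This random choice is independent of the last scenario. If a demand of $\mathcal J$ has no bought item, then at both ends its items are spelled out by uncut paths. The policy must therefore buy an edge on the path of that demand.

We obtain a solution to $\mathcal J$ whose extra expected cost is at most $kK^k/\sqrt N$ per node. A polynomially large $N$ makes the total at most $\delta$. ∎

**Proof of Theorem 6.1 :** Khot and Regev [10] show that under the UGC, for every $\xi>0$, it is NP-hard to distinguish $\alpha(G)\ge1/2-\xi$ from $\alpha(G)\le\xi$. From a single SAT formula, construct both the instance $\mathcal I$ of Lemma 6.4 and such a graph $G$.

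The depth of $\mathcal I$ and its parameters $D$, $m$, and $Q=\beta n$ in Lemma 4.2 are constants. So we may take $\xi\le\delta/(DmQ)$, and $\mathcal I\otimes G$ has polynomial size. Apply Lemma 6.5 to $\mathcal I\otimes G$. The resulting optimum is at most $(1/2+\xi)(2/\sigma_k+\delta)$ if the formula is satisfiable, and at least $1-3\delta$ otherwise.

Finally, replace infinite prices by $Q^2/\delta$. An optimal policy costs at most $Q$, so it makes such a purchase with probability at most $\delta/Q$. It can skip these purchases and pay $Q$ in the last stage instead. The optimum therefore falls by at most $\delta$. All prices now lie between an inverse polynomial and a polynomial, and rounding them to rationals has a negligible effect. Taking $\delta$ small proves the theorem. ∎

The expected cost of an efficient policy on these instances can be estimated by simulation. Under the UGC, a randomized $(\sigma_k-\epsilon)$-approximation algorithm would therefore imply $\mathrm{NP}\subseteq\mathrm{BPP}$, even if its running time may depend polynomially on $\lambda$.

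**Remark 6.6** The lower bounds persist when prices may only rise. Let $\rho$ be the ratio of the largest price to the smallest. Before each stage $i\ge2$, end the process with no demands with probability $1-1/\rho$, and multiply all stage-$i$ prices by $\rho^{i-1}$. Neither $OPT$ nor $LP$ changes.

## 7 Conclusions and discussion

Multicut on trees and vertex cover both have deterministic integrality gap 2. With $k$ stages, the gap for vertex cover stays at 2, while the gap for multicut on trees grows to $k+\Theta(\log k)$. Under the UGC, rounding the natural relaxation is optimal up to an additive $O(\log k)$.

Three questions remain. The first is the exact value of $\gamma_2$, which lies between $3.25$ and $2+\sqrt2$. The second is whether a stronger relaxation can reach the hardness bounds $2e/(e-1)$ and $k+1$. Theorems 5.1 and 5.3 show that the natural relaxation cannot, for $k=2$ and for large $k$. The third concerns proportional prices: our constructions let the scenario decide which edges are cheap, so better ratios may be possible when all prices rise by a common factor.
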